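\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\R{\mathbb{R}}
\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}
\def\A{\mathbf{A}}
\def\At{\widetilde{\mathbf{A}}}
\def\wh{\widehat}
\def\KL{\widehat{\mathrm{KL}}}
\def\FDR{\mathrm{FDR}}
\def\Imb{\mathrm{Imb}}
\def\cH{\mathcal{H}}
\def\cG{\mathcal{G}}
\def\cN{\mathcal{N}}
\def\cS{\mathcal{S}}
\DeclareMathOperator{\sign}{sign}

\title{One Grain of Sand: Rank-One Split Knockoffs\\ with FDR Inflation Free of the Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knockoff methods for random designs rely on a model for the covariates. When that model is inexact, the finite-sample bound on the False Discovery Rate (FDR) of Model-X Split Knockoffs, like that of Model-X Knockoffs, is useful only if the error is of smaller order than $n^{-1/2}$. The guarantee therefore deteriorates as data accumulate. We remove this dependence on $n$ with Rank-One Split Knockoffs, in which the auxiliary design and its copy differ only along one randomized residual vector. For smooth covariate densities, we prove an FDR bound that contains neither $n$ nor an additive remainder. It holds for every transformation, every response distribution and every flip-sign statistic. It yields exact FDR control under a misspecification of fixed size, while effects of order $n^{-1/2}$, up to logarithms of the dimension, are still detected. For normal designs, an $\ell_1$ error of order $o\{1/\log(m+p)\}$ in the precision matrix suffices, with no model for the response. A lower bound shows that no selection rule can avoid the price we pay in signal strength.
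\end{abstract}

\section{Introduction}

A list of selected variables is useful only if few of its entries are spurious. The False Discovery Rate (FDR) of \citet{bh} makes this requirement precise, and the Knockoff filter of \citet{bc} meets it in finite samples for linear models with fixed designs. Model-X Knockoffs \citep{candes} exchange the linear model for knowledge of the covariate distribution. Split Knockoffs \citep{cao24} keep the linear model, but select the nonzero entries of a linear transformation of its coefficients.

Recently, \citet{cao25} combined the two extensions. They consider a random row vector $X\in\R^p$ with distribution $P_X^*$, a fixed matrix $D\in\R^{m\times p}$, and the model
\begin{equation}\label{eq:model}
\E(Y\mid X)=f(X\beta^*),\qquad \gamma^*=D\beta^*.
\end{equation}
They write $X=X^A+AD$ and use a working distribution $P_X$ to build a knockoff copy of the auxiliary design $A$. Their main result, Theorem 3.1 of that paper, extends the bound of \citet{bcs} to transformations:
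\begin{equation}\label{eq:old}
\FDR\le\min_{\epsilon\ge0}\Big\{qe^{\epsilon}+\Prob\Big(\max_{j\in\cH_0}\KL_j>\epsilon\Big)\Big\}.
\end{equation}
Here $q$ is the target level, $\cH_0$ is the set of nulls, and $\KL_j$ is a sum of $n$ independent log-likelihood ratios, one for each observation.

The weakness of \eqref{eq:old} is that this sum grows with $n$. If $P_X$ has an error of size $\delta$, the bound is close to $q$ only when $\delta\sqrt{n\log m}$ is small. Even a parametric covariate model must then be fitted on far more than $n$ observations. A sharper analysis of the same copies cannot help, because their FDR can actually tend to one (Proposition~\ref{prop:fail}).

Several works address this difficulty when $D=I_p$. \citet{hj} condition on a sufficient statistic and obtain exact control in certain parametric families, such as normal designs with $n>2p$ or with a known graph. \citet{ark} and \citet{fan25} tolerate larger errors, but their guarantees are asymptotic and are verified for particular statistics. \citet{zhang26} bounds the FDR by the distance of the null signs from fair coin flips; with the usual copies, this distance can also approach its maximum as $n$ grows. To our knowledge, no finite-sample bound that covers all statistics tolerates an error of larger order than $n^{-1/2}$, outside the families that can be handled by conditioning.

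This paper proves such a bound for a new construction, the \emph{Rank-One Split Knockoff}. The results are as follows.
\begin{enumerate}
\item \emph{Smooth designs.} Suppose that the derivatives of $\log(P_X^*/P_X)$ along the rows of $D$ have size at most $\delta$ relative to a chosen function class. Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:new}
\FDR\le q\exp\{\delta\lambda a+(\delta+3H)a^2/2\}
\end{equation}
for all $n$, all $D$, all response distributions and all flip-sign statistics. The step $a$ and the tolerance $\lambda$ are set by the analyst, and $H$ is a known curvature constant. Lowering the nominal level then gives exact control. In our examples $\lambda$ is the square root of a logarithm of the dimension, and the misspecification adds $\delta\lambda/\sqrt n$ to the detectable effect size.
\item \emph{Normal designs.} Here the copies are exactly exchangeable under the working distribution. Theorem~\ref{thm:gauss} bounds the null divergences by a multiple of $\|\wh\Theta-\Theta\|_1\log(m+p)$, where $\Theta$ is the precision matrix. The response need not be linear or sparse.
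\item \emph{Optimality.} For normal designs, the term $\delta\sqrt{\log p/n}$ in the detectable effect size is unavoidable for any rule that controls the FDR (Proposition~\ref{prop:lower}).
\end{enumerate}

The idea is to let the copy depend on the response. An ordinary copy moves every observation by an amount of order one, and each move exposes the error in $P_X$. Ours moves observation $i$ by an amount of order $n^{-1/2}$, proportional to its residual. These small moves are all correlated with $Y$, so they add up to a signal of order $\sqrt n\,\gamma_j^*$. Their effect on $\log(P_X^*/P_X)$ cancels whenever the residuals are nearly uncorrelated with the possible errors. This balance can be checked from the data, and it does not require a consistent regression fit.

Several ingredients are borrowed. The leave-one-out argument is due to \citet{bcs}. Adding noise to a quantity before conditioning on it follows \citet{tt}, and \citet{freestone} use a noisy response to guide fixed-design knockoffs for the sake of power. Our general sampler adapts the Barker proposal of \citet{lz}; the link between knockoffs and reversible chains is due to \citet{bates}. Bounding a bias by an observed imbalance times an $\ell_1$ error is the device behind the debiased Lasso \citep{zz} and the asymptotic tests of \citet{sb}. Learning a balanced predictor without learning the regression function is the aim of multiaccuracy \citep{hkrr}.

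Section~\ref{sec:method} describes the method and its power, and Section~\ref{sec:fdr} gives the FDR guarantees. All proofs are in the Supplementary Material.

\section{Methodology}\label{sec:method}

The data $(\X,\Y)$ consist of $n$ i.i.d.\ rows $(X_i,Y_i)$. Throughout, $P_X$ and $P_X^*$ are positive, twice continuously differentiable densities on $\R^p$. We write $D_j\ne0$ for the $j$-th row of $D$ and $\partial_j$ for the derivative in the direction $D_j$. The error in the working distribution enters through
\[
g_j(x):=\partial_j\log\{P_X^*(x)/P_X(x)\}.
\]
An index $j$ belongs to $\cH_0$ if the law of $Y$ given $X=x+tD_j$ does not depend on $t$, and to $\cH_1$ otherwise. When $Y$ depends on $X$ only through $X\beta^*$, every $j$ with $\gamma_j^*=0$ is null. The letters $c,C$ denote positive constants that depend only on the constant $K$ of the statement in question.

\subsection{Variable Splitting with a Rank-One Auxiliary Design}

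A \emph{rank-one generator} draws a column vector $r\in\R^n$ and a row vector $\xi\in\R^m$ from a density $Q(r,\xi\mid\X,\Y)$. The reference measure is Lebesgue measure for $r$, times a $\sigma$-finite measure $\nu$ for $\xi$ that is invariant under sign changes of the coordinates. With $u=r/\|r\|_2$, set
\begin{equation}\label{eq:split}
\A=\tfrac12u\xi,\qquad \At=-\tfrac12u\xi,\qquad \X^A=\X-\A D.
\end{equation}
Swapping the $j$-th columns of $\A$ and $\At$, with $\X^A$ and $r$ held fixed, replaces $(\X,\xi)$ by
\[
\X^{(j)}=\X-\xi_j\,uD_j,\qquad \xi^{(j)}=(\xi_1,\dots,-\xi_j,\dots,\xi_m).
\]
Write $P_X^n(\X)=\prod_iP_X(X_i)$. We call the generator \emph{$\kappa$-exchangeable} if
\begin{equation}\label{eq:exch}
P_X^n(\X^{(j)})\,Q(r,\xi^{(j)}\mid\X^{(j)},y)\ \ge\ e^{-\kappa}\,P_X^n(\X)\,Q(r,\xi\mid\X,y)
\end{equation}
for all $j$ and all $\X$, $y$, $r\ne0$ and $\xi$. For $\kappa=0$ this is the usual exchangeability, imposed separately at each value $y$ of the response. The usual requirement that the copy be conditionally independent of $\Y$ is dropped.

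\subsection{Construction of Rank-One Split Knockoffs}

Let $\wh\mu$ be a twice continuously differentiable pilot predictor of $Y$, fitted on held-out data. Let $\varphi$ be the standard normal or the standard logistic density. Algorithm~\ref{alg:general} uses $P_X$ only through the derivatives of its logarithm, and samples the $m$ coordinates of $\xi$ in parallel.

\begin{algorithm}[ht]
\caption{Rank-One Split Knockoff Copies}\label{alg:general}
\begin{algorithmic}[1]
\Require $P_X$, the pilot $\wh\mu$, and a step $a>0$
\State Draw i.i.d.\ $\zeta_i\sim\varphi$, and set $r_i=Y_i-\wh\mu(X_i)+\zeta_i$ and $u=r/\|r\|_2$.
\State With $\ell_i(x)=\log P_X(x)+\log\varphi\{r_i-Y_i+\wh\mu(x)\}$, compute $Z_j=-\sum_{i}u_i\,\partial_j\ell_i(X_i)$.
\State Independently over $j$, set $\xi_j=a$ with probability $(1+e^{-aZ_j})^{-1}$, and $\xi_j=-a$ otherwise.
\State Return $(\X^A,\A,\At)$ from \eqref{eq:split}.
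\end{algorithmic}
\end{algorithm}

Its departure from exchangeability is governed by the curvature
\begin{equation}\label{eq:H}
H:=\max_j\ \sup_{x\in\R^p,\,t\in\R}\ \sum_{l=1}^m\Big|\partial_j\partial_l\big[\log P_X(x)+\log\varphi\{t+\wh\mu(x)\}\big]\Big|,
\end{equation}
which involves nothing unknown. In lines 1 and 2, $Y_i$ may be replaced by any fixed transformation of it, for instance a bounded one.

\subsubsection{Construction for Normal Distributions}

Let $P_X=\cN(0,\wh\Theta^{-1})$, and take $\wh\mu(x)=x\wh\beta$ and normal noise. Put
\[
M=D(\wh\Theta+\wh\beta\wh\beta^\top)D^\top,\qquad s=\min\{s_0,\,1/\|M\|_2\},
\]
where $s_0\in(0,1]$ is a tuning parameter. Line 3 of Algorithm~\ref{alg:general} can now be replaced by a single normal draw,
\begin{equation}\label{eq:normal}
\xi\sim\cN\big(sZ,\ 2sI_m-s^2M\big),\qquad Z=(Z_1,\dots,Z_m).
\end{equation}
This is the normal construction of \citet{candes} and \citet{cao25}, applied once instead of $n$ times.

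\begin{proposition}\label{prop:exch}
Algorithm~\ref{alg:general} is $\kappa$-exchangeable with $\kappa=3Ha^2/2$. With \eqref{eq:normal} in place of line 3, it is $0$-exchangeable.
\end{proposition}

The pilot only has to make $\E\{X^\top(Y-X\wh\beta)\}$ small in every coordinate. Algorithm~\ref{alg:pilot} achieves this even when $p\gg n$ and the regression function cannot be estimated.

\begin{algorithm}[ht]
\caption{Balancing Pilot for Normal Distributions}\label{alg:pilot}
\begin{algorithmic}[1]
\Require $n$ held-out rows, $\wh\Theta$, and constants $L\ge1$, $C_0>0$
\State Set $n_l=\lfloor2^{-l}n\rfloor$, $l^*=\max\{l:n_l\ge lL\}$ and $\beta=0$.
\State Take disjoint batches $B_1,\dots,B_{l^*}$ of sizes $n_1,\dots,n_{l^*}$.
\For{$l=l^*,l^*-1,\dots,1$}
\State $\wh v\gets n_l^{-1}\sum_{i\in B_l}X_i^\top(Y_i-X_i\beta)$ and $\tau_l\gets C_0\sqrt{lL/n_l}$
\State $h\gets\sign(\wh v)\,(|\wh v|-2\tau_l)_+$ coordinatewise, and $\beta\gets\beta+\wh\Theta h$
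\EndFor
\State Return $\wh\beta=\beta$.
\end{algorithmic}
\end{algorithm}

\subsection{Computation of $W$-statistics and the Balance Check}

Let $W\in\R^m$ be any function of $(\X^A,\A,\At,\Y,r)$ and of held-out data that has the \emph{flip-sign} property: swapping the $j$-th columns of $\A$ and $\At$ changes the sign of $W_j$ and leaves the other coordinates unchanged. The Split LASSO statistic of \citet{cao25} is one example. For $\iota\in\{0,1\}$, define
\[
T=\min\Big\{t\in\{|W_1|,\dots,|W_m|\}\setminus\{0\}:\ \frac{\iota+|\{j:W_j\le-t\}|}{1\vee|\{j:W_j\ge t\}|}\le q\Big\},
\]
with $\min\emptyset=\infty$, and let $\cS(W)=\{j:W_j\ge T\}$. The choice $\iota=0$ gives the Rank-One Split Knockoff, and $\iota=1$ gives the Rank-One Split Knockoff+.

Finally, choose a class $\cG$ of functions on $\R^p$ that describes the errors to be guarded against, and a tolerance $\lambda\in(0,\infty]$. The reported set is
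\[
\wh\cS=\begin{cases}\cS(W),&\Imb\le\lambda,\\ \emptyset,&\Imb>\lambda,\end{cases}
\qquad\text{where}\quad \Imb:=\sup_{g\in\cG}\Big|\sum_{i=1}^nu_i\,g(X_i)\Big|.
\]
We assume that this supremum is measurable; in our examples it is a finite maximum. Taking $\lambda=\infty$ switches the check off.

\subsection{Connections with Model-X Split Knockoff}

We first confirm that the copies of \citet{cao25} cannot satisfy a bound free of $n$. For $D=\wh\Theta=I_p$ and auxiliary variance one, their normal construction gives $A=X$ and $\widetilde A=(1-s)X+\sqrt{2s-s^2}\,G$, with an independent $G\sim\cN(0,I_p)$.

\begin{proposition}\label{prop:fail}
Let $s,\delta\in(0,1]$ and $p\ge1/q$. Let $X\sim\cN\{0,(1+\delta)I_p\}$, and let $Y$ be independent of $X$. With these copies and $W_j=\sum_i(A_{ij}^2-\widetilde A_{ij}^2)$, the Model-X Split Knockoff+ has $\FDR\ge1-p\exp(-ns\delta^2/24)$.
\end{proposition}

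Those copies therefore need $ns\lesssim\delta^{-2}\log p$, which caps their effective sample size $ns$. Rank-one copies stay at a bounded distance from $\A$, yet they retain an effective sample size of order $n$. To state this, define
\begin{equation}\label{eq:theta}
\theta_j=-\E\{Y\,\partial_j\log P_X^*(X)\},\qquad b=\sqrt n\,\max_j\big|\E[\{Y-\wh\mu(X)\}g_j(X)]\big|,
\end{equation}
with the pilot held fixed. In model \eqref{eq:model} with a bounded continuous $f'$, integration by parts gives $\theta_j=\gamma_j^*\,\E f'(X\beta^*)$, the average derivative of \citet{stoker}. Power means $\E|\wh\cS\cap\cH_1|/|\cH_1|$.

\begin{proposition}\label{prop:power}
Fix the pilot. Suppose that $|\partial_j\wh\mu|\le K$, and that $Y$, $\wh\mu(X)$, $\partial_j\log P_X(X)$ and $\partial_j\log P_X^*(X)$ have sub-exponential norms at most $K$, for all $j$. Compute $(r',Z')$ by lines 1--2 of Algorithm~\ref{alg:general} on a further independent batch of $n$ rows, and take $W_j=\sign(\xi_j)\|r'\|_2Z_j'/\sqrt n$. Suppose that $q\le1$, that $k=|\cH_1|\ge2/q$, and that
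\[
\min_{j\in\cH_1}|\theta_j|\ge\frac{2(b+t)}{\sqrt n}\qquad\text{for some }0<t\le n^{1/6}.
\]
Then the power of the Rank-One Split Knockoff+ is at least
\[
1-\frac Cq\Big(\frac mk\,e^{-ct^2}+e^{-cat}\Big)-\Prob(\Imb>\lambda).
\]
The same holds for the sampler \eqref{eq:normal}, with $a=\sqrt s$.
\end{proposition}

\section{FDR Control of Rank-One Split Knockoff}\label{sec:fdr}

For the copies \eqref{eq:split}, the sample divergence of \citet{cao25} becomes
\[
\KL_j=\sum_{i=1}^n\log\left\{\frac{P_X^*(X_i)}{P_X(X_i)}\cdot\frac{P_X(X_i-\xi_ju_iD_j)}{P_X^*(X_i-\xi_ju_iD_j)}\right\}.
\]
We say that the \emph{misspecification is at most $\delta$} if
\begin{equation}\label{eq:delta}
g_j\in\delta\cG\quad\text{and}\quad\sup_x|\partial_jg_j(x)|\le\delta\qquad\text{for all }j.
\end{equation}
The error rates are
\[
\mathrm{mFDR}=\E\,\frac{|\wh\cS\cap\cH_0|}{|\wh\cS|+q^{-1}},\qquad \FDR=\E\,\frac{|\wh\cS\cap\cH_0|}{|\wh\cS|\vee1}.
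\]
The main theorem is stated conditionally on the held-out data.

\begin{theorem}\label{thm:main}
Suppose that the generator is $\kappa$-exchangeable under $P_X$, while $X\sim P_X^*$. For any $n$, any $D$, any law of $Y$ given $X$, any flip-sign statistic and any $q>0$, the Rank-One Split Knockoff+ satisfies the following.
\begin{enumerate}
\item For every $\lambda\in(0,\infty]$,
\[
\FDR\le\inf_{\epsilon\ge0}\Big\{qe^{\kappa+\epsilon}+\Prob\Big(\max_{j\in\cH_0}\KL_j>\epsilon\Big)\Big\}.
\]
\item If the misspecification is at most $\delta$, then $|\KL_j|\le\delta(|\xi_j|\,\Imb+\xi_j^2/2)$ for all $j$. For $\lambda<\infty$,
\[
\FDR\le\inf_{a>0}\Big\{qe^{\kappa+\delta(\lambda a+a^2/2)}+\Prob\Big(\max_{j\in\cH_0}|\xi_j|>a\Big)\Big\}.
\]
\item Under the conditions of part 2, Algorithm~\ref{alg:general} with step $a$ satisfies
\[
\FDR\le q\exp\{\delta\lambda a+(\delta+3H)a^2/2\}.
\]
\end{enumerate}
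The same bounds hold for the $\mathrm{mFDR}$ of the Rank-One Split Knockoff.
\end{theorem}

The proof is in Supplementary Material Section~\ref{app:main}. Part 1 shows that \eqref{eq:old} survives when the copies depend on the response. Parts 2 and 3 use this freedom to remove $n$ from the bound. No part assumes that the pilot is accurate, so a poor pilot can cost power but not validity.

Some structure on the error is needed for the bound to be useful. If $\cG$ contains all functions bounded by one, then $\Imb=\|u\|_1$ is typically of order $\sqrt n$, and the old scaling returns. In the two examples below, $\Imb$ is only logarithmic in the dimension.

\medskip
\noindent\textbf{Exact FDR Control Example: Misspecification of Fixed Size.}
Suppose that a bound $\delta$ in \eqref{eq:delta} is available; it need not be small. Fix $\epsilon>0$, and choose the step so that
\begin{equation}\label{eq:step}
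\delta\lambda a+(\delta+3H)a^2/2=\epsilon.
\end{equation}
By part 3, running the filter at level $qe^{-\epsilon}$ gives $\FDR\le q$ for every $n$ and every $P_X^*$ that satisfies \eqref{eq:delta}.

To see that this retains power, let $\cG$ consist of the combinations $\sum_{l\le J}w_lg^{(l)}$ with $\|w\|_1\le1$, where the given functions $g^{(l)}$ are bounded by one. For instance, when $D=I_p$, the functions $\sin(x_j-x_l)$ cover every density
\[
P_X^*(x)\propto P_X(x)\exp\Big\{\sum_{j<l}w_{jl}\cos(x_j-x_l)\Big\}
\]
with $w$ symmetric and $\max_j\sum_l|w_{jl}|\le\delta$. None of these interactions has to be estimated.

\begin{proposition}\label{prop:dict}
Assume model \eqref{eq:model} with a known, twice continuously differentiable link. Suppose that $|Y|$, $|f|$, $|f'|$, $|f''|$, $\|\beta^*\|_1$, $\|\gamma^*\|_1$, $\max_j\sum_l|\partial_j\partial_l\log P_X|$ and the sub-Gaussian norms of the coordinates of $X$ are at most $K$, and that \eqref{eq:delta} holds. Use logistic noise and $\wh\mu(x)=f(x\wh\beta)$, where on $n$ held-out rows
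\[
\wh\beta\in\mathop{\rm argmin}_{\|\beta\|_1\le K,\ \|D\beta\|_1\le K}\ \max_{l\le J}\Big|\sum_i\{Y_i-f(X_i\beta)\}g^{(l)}(X_i)\Big|.
\]
Let $\eta\in(0,1)$, $L=\log\{8(p+J)/\eta\}$ and $n\ge CL^3$. Then $H\le C$, and with probability at least $1-\eta$ we have $\Imb\le C\sqrt L$ and $b\le C\delta\sqrt L$.
\end{proposition}

Take $\lambda=C\sqrt L$ and hold $\epsilon$ and $q$ fixed. Then \eqref{eq:step} gives $1/a\lesssim1+\delta\sqrt L$. Under the conditions of Proposition~\ref{prop:power} at level $qe^{-\epsilon}$, the power is close to one for small $\eta$ once the nonnull $|\theta_j|$ exceed a large multiple of
\begin{equation}\label{eq:rate}
\frac{\sqrt{\log(em/k)}+\delta\sqrt L}{\sqrt n},
\end{equation}
provided that the numerator is $o(n^{1/6})$. For copies drawn independently row by row, in contrast, each $\KL_j$ is a sum of i.i.d.\ terms whose mean is positive unless they vanish almost surely. At a fixed misspecification it then diverges, and \eqref{eq:old} becomes vacuous.

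\medskip
\noindent\textbf{Robust FDR Control Example: Normal Distributions.}
Let $X\sim\cN(0,\Sigma_X)$, and write $\Theta=\Sigma_X^{-1}$ and $\Delta=\wh\Theta-\Theta$. The positive definite estimate $\wh\Theta$ is treated as fixed. For a matrix, $\|\cdot\|_1$ denotes the largest absolute column sum. Rescale the rows of $D$ so that $\|D_j\|_1=1$, which leaves the hypotheses unchanged. Then $g_j(x)=x\Delta D_j^\top$. Hence \eqref{eq:delta} holds with
\[
\delta=\|\Delta\|_1,\qquad \cG=\{x\mapsto xw:\|w\|_1\le1\},\qquad \Imb=\|u^\top\X\|_\infty.
\]
Here we need neither model \eqref{eq:model}, nor the balance check, nor the value of $\delta$.

\begin{theorem}\label{thm:gauss}
Suppose that $\|\Sigma_X\|_1$, $\|\Theta\|_2$ and the sub-Gaussian norm of $Y$ are at most $K$, and that $\delta\le1/(3K)$. Let $\eta\in(0,1)$, $L=\log\{8(m+p)/\eta\}$ and $n\ge CL$. Use Algorithm~\ref{alg:pilot} with a suitable $C_0=C_0(K)$, and the sampler \eqref{eq:normal}. With probability at least $1-\eta$,
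\[
\|\wh\beta\|_2\le C,\qquad b\le C\delta\sqrt L,\qquad \Imb\le C\sqrt L,\qquad \max_{j\in\cH_0}|\KL_j|\le C\delta\sqrt{s_0}\,L.
\]
Consequently, for every flip-sign statistic and with $\lambda=\infty$, the Rank-One Split Knockoff+ satisfies
\[
\FDR\le q\exp\big(C\delta\sqrt{s_0}\,L\big)+\eta.
\]
\end{theorem}

\begin{remark}
Take $s_0=1$. Then $s\ge c/(1\vee\|D\|_2^2)$ on the event above, so $s$ does not shrink with $n$, and Proposition~\ref{prop:power} applies. For an auxiliary variance of constant order, Theorem 3.2 of \citet{cao25} bounds the divergence by a multiple of $\sqrt p\,\|\Delta\|_2\sqrt{n\log m}$. Since $\delta\le\sqrt p\,\|\Delta\|_2$, Theorem~\ref{thm:gauss} replaces $\sqrt{n\log m}$ by $L$. For $D=I_p$, the bound of \citet{bcs} is a columnwise Euclidean error times $\sqrt{n\log p}$. Ours is of smaller order whenever the columns of $\Delta$ have $o(n/\log p)$ nonzero entries, and in particular whenever $p\log p=o(n)$.
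\end{remark}

\begin{remark}
Suppose that $\|\Theta\|_1$ is bounded and that $\Theta$ has at most $d$ nonzero entries per column. Then $n_u$ unlabeled observations give $\delta=O_p(d\sqrt{\log p/n_u})$ \citep{clz}. As $p\to\infty$, we obtain $\FDR\le q+o(1)$ as soon as $n_u\gg d^2\log^3(m+p)$, however large $n$ is. The earlier bounds require $n_u\gg n$.
\end{remark}

The term $\delta\sqrt L$ in \eqref{eq:rate} is the price of misspecification. The next result, which adapts a construction of \citet{cg}, shows that every method must pay it.

\begin{proposition}\label{prop:lower}
Fix $m$ and $q,\delta\in(0,1)$, and take $D=(I_m,0)$. Let $n\to\infty$ with $p\ge n^2+m$ and $\log p=o(n)$. Consider the normal linear models with $\|\Theta-I_p\|_1\le\delta$ and $\mathrm{Var}(Y)\le2$. Any rule based on $n$ observations that has $\FDR\le q$ in all of them has power at most $q+o(1)$ in one with
\[
\min_j\gamma_j^*\ge c_m\,\delta\sqrt{\log p/n},
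\]
where $c_m>0$ depends only on $m$.
\end{proposition}

This order is attained when $\delta\le1/9$, $m\ge2e/q$ and $\log p=o(n^{1/3})$. Run Algorithm~\ref{alg:general} at level $q/e$, with $\wh\Theta=I_p$, normal noise, the pilot of Algorithm~\ref{alg:pilot}, $\lambda=C\sqrt L$, and $\epsilon=1$ in \eqref{eq:step}. Theorem~\ref{thm:main} gives $\FDR\le q$. The first three bounds of Theorem~\ref{thm:gauss} hold with $K=3$ and do not involve $\xi$. They show that the check passes and that $H=\|M\|_1$ is bounded in terms of $m$. Proposition~\ref{prop:power} then gives power close to one at a multiple of $(1+\delta\sqrt{\log p})/\sqrt n$, using $3n$ observations in total.

\section{Conclusion}

The growth of FDR inflation with the sample size comes from drawing a separate copy for every observation. A single perturbation along a balanced residual removes it, while the response distribution, the transformation and the statistic remain arbitrary. The method needs a held-out pilot sample, differentiable densities, and a class of possible errors of moderate complexity. It does not cover discrete designs such as pairwise comparisons. Our power bounds are stated up to constants, and a numerical comparison is left for future work.

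\appendix
\section*{Supplementary Material}

We use the following concentration inequality. Let $V_1,\dots,V_n$ be i.i.d., each a product of two possibly dependent factors. Then
\begin{equation}\label{eq:conc}
\Prob\Big(\Big|\frac1n\sum_iV_i-\E V_1\Big|\ge C\sqrt{x/n}\Big)\le2e^{-x}
\end{equation}
in each of two cases.
\begin{itemize}
\item Both factors have sub-Gaussian norm at most $K$, and $0<x\le n$. This is Bernstein's inequality \citep[Lemma 2.7.7 and Theorem 2.8.1]{versh}.
\item Both factors have sub-exponential norm at most $K$, and $0<x\le n^{1/3}$. Here Theorem 3.1 of \citet{kc}, with exponent $1/2$, gives the deviation $C(\sqrt{x/n}+x^2/n)$.
\end{itemize}

\section{Proof of Proposition~\ref{prop:exch}}

Fix $r$ and $y$. Then $u$ and the functions $\ell_i$ are fixed, and $Z=Z(\X)$ is a function of $\X$. Put $\Phi(\X)=\sum_i\ell_i(X_i)$. The product $P_X^nQ$ equals $e^{\Phi(\X)}$ times the conditional density of $\xi$.

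\emph{General sampler.} Here $\nu$ is counting measure on $\{-a,a\}^m$, and the density of $\xi$ is $\prod_l\sigma\{\xi_lZ_l(\X)\}$ with $\sigma(t)=(1+e^{-t})^{-1}$. Since $\sum_iu_i^2=1$, Taylor's theorem gives
\[
|\Phi(\X^{(j)})-\Phi(\X)-\xi_jZ_j(\X)|\le Ha^2/2.
\]
Moreover,
\[
Z_l(\X^{(j)})-Z_l(\X)=\xi_j\int_0^1\sum_iu_i^2\,\partial_j\partial_l\ell_i(X_i-t\xi_ju_iD_j)\,dt,
\]
so $\sum_l|Z_l(\X^{(j)})-Z_l(\X)|\le Ha$. The function $\log\sigma$ is $1$-Lipschitz, and $\log\sigma(-t)-\log\sigma(t)=-t$. Therefore
\[
\Big|\sum_l\log\sigma\{\xi_l^{(j)}Z_l(\X^{(j)})\}-\sum_l\log\sigma\{\xi_lZ_l(\X)\}+\xi_jZ_j(\X)\Big|\le Ha^2.
\]
The terms $\xi_jZ_j(\X)$ cancel when the two estimates are added. This proves \eqref{eq:exch} with $\kappa=3Ha^2/2$.

\emph{Normal sampler.} Each $\ell_i$ is quadratic with Hessian $-(\wh\Theta+\wh\beta\wh\beta^\top)$. Write $\bar Z=Z(\X^A)$. From $\X=\X^A+u\xi D/2$ we get
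\[
\Phi(\X)=\Phi(\X^A)-\tfrac12\bar Z\xi^\top-\tfrac18\xi M\xi^\top,\qquad Z(\X)=\bar Z+\tfrac12\xi M.
\]
The matrix $\Gamma=2sI_m-s^2M$ is positive definite, and $\xi-sZ=\xi\Gamma/(2s)-s\bar Z$. Expanding the square gives
\[
\Phi(\X)-\tfrac12(\xi-sZ)\Gamma^{-1}(\xi-sZ)^\top=\Phi(\X^A)-\frac{\|\xi\|_2^2}{4s}-\frac{s^2}2\bar Z\Gamma^{-1}\bar Z^\top.
\]
The left side is $\log(P_X^nQ)$ up to a constant, and the right side is unchanged by every swap. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{Step 1: change of measure.} Write $\omega=(\X,\Y,r,\xi)$ and $\omega^{(j)}=(\X^{(j)},\Y,r,\xi^{(j)})$. We claim that for $j\in\cH_0$ and measurable $F\ge0$,
\begin{equation}\label{eq:change}
\E\big\{F(\omega)e^{-\KL_j}\big\}\le e^\kappa\,\E F(\omega^{(j)}).
\end{equation}
Let $\rho(\X)=\prod_iP_X^*(X_i)/P_X(X_i)$, so that $e^{-\KL_j}=\rho(\X^{(j)})/\rho(\X)$. Let $\pi(dy\mid\X)$ be the conditional law of $\Y$. By Tonelli's theorem, the left side of \eqref{eq:change} equals
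\[
\int dr\int\nu(d\xi)\int d\X\int\pi(dy\mid\X)\ \rho(\X^{(j)})\,P_X^n(\X)\,Q(r,\xi\mid\X,y)\,F(\X,y,r,\xi).
\]
Each row of $\X^{(j)}$ differs from the same row of $\X$ by a multiple of $D_j$. Since $j$ is null, $\pi(\cdot\mid\X)=\pi(\cdot\mid\X^{(j)})$. By \eqref{eq:exch}, the integral is at most
\[
e^\kappa\int dr\int\nu(d\xi)\int d\X\int\pi(dy\mid\X^{(j)})\ (\rho P_X^n)(\X^{(j)})\,Q(r,\xi^{(j)}\mid\X^{(j)},y)\,F(\X,y,r,\xi).
\]
For fixed $r$, the map $(\X,\xi)\mapsto(\X^{(j)},\xi^{(j)})$ is an involution. It preserves $d\X\,\nu(d\xi)$, being a translation of $\X$ followed by a sign change in $\xi$. Substituting it turns the last display into $e^\kappa\,\E F(\omega^{(j)})$.

\emph{Step 2: leave one out.} This step follows \citet{bcs}. For $w\in\R^m$, let $d(w)=|\cS(w)|\vee1$ if $\iota=1$, and $d(w)=|\cS(w)|+q^{-1}$ if $\iota=0$. Let $w^{(j)}$ be $w$ with the sign of $w_j$ changed. We claim that
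\begin{equation}\label{eq:loo}
\sum_{j=1}^m\frac{\mathbf 1\{j\in\cS(w^{(j)})\}}{d(w^{(j)})}\le q.
\end{equation}
Put $N^\pm(t)=|\{l:\pm w_l\ge t\}|$. Suppose that $j\in\cS(w^{(j)})$, and let $t_j$ be the threshold of $w^{(j)}$. Then $w_j\le-t_j<0$. For $0<t\le|w_j|$, the threshold condition for $w^{(j)}$ reads
\[
\iota-1+N^-(t)\le q\{N^+(t)+1\},
\]
which does not involve $j$. Let $t_*$ be the smallest nonzero $|w_l|$ that satisfies it. Then $t_*\le t_j\le|w_j|$, so $t_*$ is admissible for $w^{(j)}$, and hence $t_j=t_*$.

It follows that \eqref{eq:loo} has at most $N^-(t_*)$ nonzero terms. In each of them, $|\cS(w^{(j)})|=N^+(t_*)+1$. The threshold condition at $t_*$ says that $N^-(t_*)\le q\,d(w^{(j)})$, for either value of $\iota$. This proves \eqref{eq:loo}.

\emph{Step 3: the three bounds.} Apply \eqref{eq:change} to $F=\mathbf 1\{j\in\cS(W)\}/d(W)$. The flip-sign property gives $W(\omega^{(j)})=W(\omega)^{(j)}$. Summing over $\cH_0$ and using \eqref{eq:loo}, we obtain for every $\epsilon\ge0$
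\begin{equation}\label{eq:master}
\E\,\frac{|\{j\in\cS(W)\cap\cH_0:\KL_j\le\epsilon\}|}{d(W)}
\le e^\epsilon\sum_{j\in\cH_0}\E\,\frac{\mathbf 1\{j\in\cS(W)\}e^{-\KL_j}}{d(W)}\le qe^{\kappa+\epsilon}.
\end{equation}
The ratio inside $\FDR$ or $\mathrm{mFDR}$ is at most one, and it is zero when $\Imb>\lambda$. When $\Imb\le\lambda$ and all null $\KL_j$ are at most $\epsilon$, it equals the ratio on the left of \eqref{eq:master}. The error rate is therefore at most
\begin{equation}\label{eq:gate}
qe^{\kappa+\epsilon}+\Prob\Big(\Imb\le\lambda,\ \max_{j\in\cH_0}\KL_j>\epsilon\Big),
\end{equation}
which gives part 1.

For part 2, let $R(t)=\log\rho(\X-t\,uD_j)$, so that $\KL_j=R(0)-R(\xi_j)$. By \eqref{eq:delta},
\[
|R'(0)|=\Big|\sum_iu_ig_j(X_i)\Big|\le\delta\,\Imb,\qquad |R''(t)|\le\delta\sum_iu_i^2=\delta.
\]
Taylor's theorem gives the bound on $|\KL_j|$. Now take $\epsilon=\delta(\lambda a+a^2/2)$ in \eqref{eq:gate}. The event there forces $|\xi_j|>a$ for some null $j$, which proves part 2. Part 3 follows from Proposition~\ref{prop:exch}, because Algorithm~\ref{alg:general} always has $|\xi_j|=a$. \qed

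\section{Proofs of Propositions~\ref{prop:fail} and~\ref{prop:power}}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
The variables $A_{ij}-\widetilde A_{ij}$ and $A_{ij}+\widetilde A_{ij}$ are centered and jointly normal. Their variances are $s(2+s\delta)$ and $(2-s)\{2+(2-s)\delta\}$, and their covariance is $\delta s(2-s)$. Their correlation $\varrho$ is thus positive, with $\varrho^2\ge s\delta^2/12$.

For standard normal $G,G'$ with correlation $\varrho$, we have $\E e^{-tGG'}=\{1+2t\varrho-t^2(1-\varrho^2)\}^{-1/2}$. At $t=\varrho/(1-\varrho^2)$ this equals $(1-\varrho^2)^{1/2}$. Markov's inequality gives
\[
\Prob(W_j\le0)\le(1-\varrho^2)^{n/2}\le e^{-ns\delta^2/24}.
\]
If all $W_j$ are positive and $p\ge1/q$, the filter selects all $p$ indices, and they are all null.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:power}]
Write $\|r\|_2Z_j=\sum_ir_i\psi_{ij}$, where
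\[
\psi_{ij}=-\partial_j\log P_X(X_i)-(\log\varphi)'(\zeta_i)\,\partial_j\wh\mu(X_i).
\]
If a $C^1$ function $F$ and $\partial_jF$ are integrable on $\R^p$, then $\partial_jF$ integrates to zero over almost every line parallel to $D_j$. Taking $F=\wh\mu P_X^*$ gives $\E(\partial_j\wh\mu+\wh\mu\,\partial_j\log P_X^*)=0$. Taking $F=P_X^*$ gives $\theta_j=0$ for null $j$, because $\E(Y\mid X=x)$ is then constant on those lines. We also have $\E\zeta=\E(\log\varphi)'(\zeta)=0$ and $\E\{\zeta(\log\varphi)'(\zeta)\}=-1$. Since $\partial_j\log P_X=\partial_j\log P_X^*-g_j$, it follows that
\begin{equation}\label{eq:mean}
\E(r_i\psi_{ij})=-\E\{(Y-\wh\mu)\,\partial_j\log P_X\}+\E\,\partial_j\wh\mu=\theta_j+\E\{(Y-\wh\mu)g_j\}.
\end{equation}

Let $z_j=\|r\|_2Z_j/\sqrt n$, and let $z_j'$ be its analogue on the further batch. By \eqref{eq:mean} and \eqref{eq:conc},
\[
\Prob\big(|z_j-\sqrt n\,\theta_j|\ge b+t\big)\le Ce^{-ct^2},\qquad \Prob\big(\|r\|_2^2>Cn\big)\le2e^{-t^2},
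\]
and the first bound also holds for $z_j'$. For $j\in\cH_1$, outside these two events, $Z_j$ has the sign of $\theta_j$ and $|Z_j|\ge ct$. Given $Z$, the probability that $\xi_j$ and $Z_j$ have different signs is at most $e^{-a|Z_j|}$ in Algorithm~\ref{alg:general}. Under \eqref{eq:normal} it is at most $e^{-sZ_j^2/4}\le e^{1-\sqrt s|Z_j|}$.

Call $j$ \emph{bad} if $|z_j'-\sqrt n\,\theta_j|\ge b+t$, or if $j\in\cH_1$ and $\sign\xi_j\ne\sign\theta_j$. The number $B$ of bad indices satisfies
\[
\E B\le C\big(me^{-ct^2}+ke^{-cat}\big).
\]
Every other nonnull has $W_j>b+t$, and every other null has $|W_j|<b+t$. At the level $b+t$ there are thus at most $B$ negative statistics and at least $k-B$ positive ones.

If $B\le qk/4$, then $1+B\le q(k-B)$, because $qk\ge2$ and $q\le1$. In that case $\cS(W)$ contains all nonnulls that are not bad. If $B>qk/4$, then $4B/(qk)>1$. In both cases the fraction of nonnulls missed by $\cS(W)$ is at most $4B/(qk)$. Take expectations, and subtract the probability that the check fails.
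\end{proof}

\section{Proof of Proposition~\ref{prop:dict}}

For the logistic density, $|(\log\varphi)'|\le1$ and $|(\log\varphi)''|\le1/2$. With $\wh\gamma=D\wh\beta$, this gives
\[
\big|\partial_j\partial_l\log\varphi\{t+f(x\wh\beta)\}\big|\le(K^2/2+K)\,|\wh\gamma_j\wh\gamma_l|.
\]
Since $\|\wh\gamma\|_1\le K$, we have $H\le C$.

Let $U_l$ be the supremum, over feasible $\beta$, of the absolute difference between the held-out average of $\{Y-f(X\beta)\}g^{(l)}(X)$ and its mean. The maps $t\mapsto\{f(t)-f(0)\}g^{(l)}(X_i)$ are $K$-Lipschitz and vanish at zero. Symmetrization and the contraction inequality \citep[Theorem 4.12]{lt}, with independent random signs $\varepsilon_i$, give
\[
\E U_l\le\frac C{\sqrt n}+4K^2\,\E\Big\|\frac1n\sum_i\varepsilon_iX_i\Big\|_\infty\le C\sqrt{L/n}.
\]
The summands are bounded by $2K$. By the bounded differences inequality, $\max_lU_l\le C\sqrt{L/n}$ except with probability $Je^{-L}$. The vector $\beta^*$ is feasible, and all the means vanish at $\beta^*$. The definition of $\wh\beta$ therefore yields
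\[
\max_l\big|\E[\{Y-\wh\mu(X)\}g^{(l)}(X)]\big|\le2\max_lU_l\le C\sqrt{L/n}.
\]
As $g_j\in\delta\cG$, this gives $b\le C\delta\sqrt L$.

Now fix such a pilot, and apply \eqref{eq:conc} with $x=L$ to $r_ig^{(l)}(X_i)$ and to $r_i^2$. Note that $\E r_i^2\ge\E\zeta_i^2\ge1$. Except with probability $(2J+2)e^{-L}$, we get $\max_l|\sum_ir_ig^{(l)}(X_i)|\le C\sqrt{nL}$ and $\|r\|_2^2\ge n/2$. Hence $\Imb\le C\sqrt L$. The total failure probability is at most $(3J+2)e^{-L}\le\eta$. \qed

\section{Proof of Theorem~\ref{thm:gauss}}

\emph{Step 1: one update of the pilot.} Let $v(\beta)=\E\{X^\top(Y-X\beta)\}=v(0)-\Sigma_X\beta$. Consider an update $\beta\mapsto\beta'=\beta+\wh\Theta h$ with parameter $\tau$, and write $v=v(\beta)$ and $v'=v(\beta')$. We claim that if $\|\wh v-v\|_\infty\le\tau$, then
\begin{equation}\label{eq:update}
\|v'\|_\infty\le3\tau+\tfrac13\|v\|_\infty,\qquad \|v'\|_2\le\|v\|_2.
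\end{equation}
We have $v'=(v-h)-\Sigma_X\Delta h$. Both $\Sigma_X$ and $\Delta$ are symmetric, so the operator norm of $\Sigma_X\Delta$ on each of $\ell_1$, $\ell_2$ and $\ell_\infty$ is at most $K\delta\le1/3$. Soft thresholding at $2\tau$ gives $\|v-h\|_\infty\le3\tau$ and $\|h\|_\infty\le\|v\|_\infty$. This proves the first inequality.

If $h_i\ne0$, then $\sign(h_i)(v_i-h_i)=2\tau+\sign(h_i)(v_i-\wh v_i)\ge\tau$. Therefore
\[
\|v\|_2^2\ge\|v-h\|_2^2+2\tau\|h\|_1+\|h\|_2^2.
\]
On the other hand,
\begin{align*}
\|v'\|_2^2&\le\|v-h\|_2^2+2\|v-h\|_\infty\|\Sigma_X\Delta h\|_1+\|\Sigma_X\Delta h\|_2^2\\
&\le\|v-h\|_2^2+2\tau\|h\|_1+\tfrac19\|h\|_2^2.
\end{align*}
This proves the second inequality.

\emph{Step 2: all updates.} By the Cauchy--Schwarz inequality, $\|v(0)\|_2\le(K\,\E Y^2)^{1/2}\le C$. As long as $\|v(\beta)\|_2\le\|v(0)\|_2$, the iterate $\beta=\Theta\{v(0)-v(\beta)\}$ satisfies $\|\beta\|_2\le C$. The sub-Gaussian norm of $Y-X\beta$ is then bounded in terms of $K$ alone, independently of $C_0$.

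The batch $B_l$ is independent of the current iterate, and $lL\le n_l$. By \eqref{eq:conc} with $x=lL$, we can choose $C_0(K)$ so that $\|\wh v-v\|_\infty\le\tau_l$ except with conditional probability $2pe^{-lL}$. By induction, \eqref{eq:update} holds at every update except with probability $\sum_{l\ge1}2pe^{-lL}\le4pe^{-L}$. On this event $\|\wh\beta\|_2\le C$, and
\[
\|v(\wh\beta)\|_\infty\le\sum_{l=1}^{l^*}3^{2-l}\tau_l+C\,3^{-l^*}.
\]
Since $n_l\ge2^{-l-1}n$, we have $\tau_l\le C_0\sqrt{2^{l+1}l}\,\sqrt{L/n}$. As $\sqrt2<3$, the sum is at most $C\sqrt{L/n}$. Maximality of $l^*$ gives $n\le2^{l^*+2}(l^*+1)L$, so also $3^{-l^*}\le C\sqrt{L/n}$. Thus
\[
\|v(\wh\beta)\|_\infty\le C\sqrt{L/n},\qquad b\le\sqrt n\,\delta\,\|v(\wh\beta)\|_\infty\le C\delta\sqrt L.
\]

\emph{Step 3: the main sample.} Fix such a pilot. The variables $r_i$, the coordinates of $X_i$, and $\psi_{ij}=X_i\wh\Theta D_j^\top+\zeta_iD_j\wh\beta$ have sub-Gaussian norms at most $C$. We have $\E(r_iX_i^\top)=v(\wh\beta)$ and $\E r_i^2\ge1$. For null $j$, \eqref{eq:mean} gives $|\E(r_i\psi_{ij})|\le b/\sqrt n$. By \eqref{eq:conc} with $x=L$, except with probability $(2p+2m+2)e^{-L}$,
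\[
\|r\|_2^2\ge n/2,\qquad \|r^\top\X\|_\infty\le C\sqrt{nL},\qquad \max_{j\in\cH_0}\Big|\sum_ir_i\psi_{ij}\Big|\le C\sqrt{nL}.
\]
Hence $\Imb\le C\sqrt L$ and $\max_{j\in\cH_0}|Z_j|\le C\sqrt L$.

Each $\xi_j-sZ_j$ is centered normal with variance at most $2s$. All of them are at most $2\sqrt{sL}$ in absolute value, except with probability $2me^{-L}$. Since $s\le s_0\le1$, we get $\max_{j\in\cH_0}|\xi_j|\le C\sqrt{s_0L}$. Part 2 of Theorem~\ref{thm:main} now gives $\max_{j\in\cH_0}|\KL_j|\le C\delta\sqrt{s_0}\,L$.

The total failure probability is at most $(6p+4m+2)e^{-L}\le\eta$. Finally, apply part 1 of Theorem~\ref{thm:main} with $\kappa=0$ and $\epsilon=C\delta\sqrt{s_0}\,L$, and average over the held-out data. \qed

\section{Proof of Proposition~\ref{prop:lower}}

Put $J=p-m$ and
\[
t^2=\frac{\log J}{16(m+1)n},\qquad d=\lfloor\delta/t\rfloor,\qquad h=dt^2.
\]
Then $t\to0$, $h\sim\delta t$, and $d=O(\sqrt n)=O(J^{1/4})$. Take $d$ disjoint blocks of $B=\lfloor J/d\rfloor$ coordinates. Let $v\in\R^J$ have the entry $t$ at one uniformly chosen position in each block, independently, and zeros elsewhere. Then $\|v\|_1\le\delta$ and $\|v\|_2^2=h$. For a single observation, let $U\sim\cN(0,I_J)$ be the last $J$ covariates, and let $V\in\R^{m+1}$ consist of the first $m$ covariates and $Y$.

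\emph{Null models.} Under $\Prob_v$, let $V=(Uv)\mathbf 1+\varepsilon$, with an independent $\varepsilon\sim\cN(0,I_{m+1})$. All $m$ hypotheses are null. The precision matrix of the covariates is
\[
\begin{pmatrix}I_m&-\mathbf 1v^\top\\-v\mathbf 1^\top&I_J+m\,vv^\top\end{pmatrix}.
\]
Hence $\|\Theta-I_p\|_1\le\max\{\delta,\,mt(1+\delta)\}=\delta$ for large $n$.

\emph{Alternative model.} Under $\mathbb Q$, let $V$ have the same marginal law $\cN(0,I_{m+1}+h\mathbf 1\mathbf 1^\top)$, but be independent of $U$. For large $n$, $\|\Theta-I_p\|_1\le mh\le\delta$, and
\[
\gamma_j^*=\frac h{1+mh}\ge c_m\,\delta\sqrt{\log p/n}\qquad\text{for all }j\le m.
\]
In all these models, $\mathrm{Var}(Y)=1+h\le2$.

\emph{Indistinguishability.} Under $\Prob_v$, the dependence between $V$ and $U$ is carried by the pair $(\mathbf 1^\top V,Uv)$. Its correlation $\varrho$ satisfies $\varrho^2\le(m+1)h$. Let $G$ be $\mathbf 1^\top V$ standardized, and let $\mathsf H_l$ be the orthonormal Hermite polynomials. By Mehler's formula, the likelihood ratio of one observation is
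\[
\Lambda_v=\frac{d\Prob_v}{d\mathbb Q}=\sum_{l\ge0}\varrho^l\,\mathsf H_l(G)\,\mathsf H_l(Uv/\sqrt h).
\]
Once $(m+1)h\le1/2$, it follows that
\[
\E_{\mathbb Q}(\Lambda_v\Lambda_{v'})=\big(1-\varrho^2v^\top v'/h\big)^{-1}\le\exp\{2(m+1)v^\top v'\}.
\]
For independent $v$ and $v'$, the ratio $v^\top v'/t^2$ is binomial with parameters $d$ and $1/B$. Also $2n(m+1)t^2=(\log J)/8$. The mixture $\bar\Prob$ of the laws $\Prob_v^n$ therefore satisfies
\[
1+\chi^2(\bar\Prob,\mathbb Q^n)\le\big(1+J^{1/8}/B\big)^d\le\exp\big(2d^2J^{-7/8}\big)\to1.
\]
Under each $\Prob_v^n$, the FDR equals the probability of selecting anything, so this probability is at most $q$. Under $\mathbb Q^n$ it is then at most $q+o(1)$, and so is the power. \qed

\end{document}
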